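# The Round Complexity of Fixed-Penalty ADMM for High-Dimensional 1-Bit Compressive Sensing on Well-Connected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Zhu and Zhu decode an $s$-sparse signal in $\mathbb R^p$ from 1-bit measurements held by $m$ nodes, $n$ per node, by applying decentralized ADMM to a Lasso problem. Their convergence factor equals one when $n<p$. We find, up to logarithmic factors, how many rounds are needed to reach the pooled $\ell_2$ rate when $n\ll p$. We assume Gaussian sensing vectors, a well-connected network, a zero start, a Lagrangian parameter fixed in advance, and growth conditions on $(m,n,s,p)$. The answer is $p/n$ for their generalized ADMM and $(p/n)^{1/2}$ when the local subproblems are solved exactly. The lower bounds hold with high probability in one explicit model. In that model, before $(p/n)^{1/2}/\log p$ rounds, no value of the Lagrangian parameter beats the single-node rate by more than logarithmic factors.

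**Contents.** A. Introduction. B. The Model and the ADMM Updates. C. Main Results and Their Implications. D. Some Useful Lemmas. E. Proof of Proposition 1. F. Proof of Theorem 1. G. Proof of Theorem 2. H. Proof of Technical Lemmas.

## A. Introduction

Chen et al. (in press) show that penalized least squares decodes heterogeneous 1-bit measurements at the pooled rate $(s\log p/N)^{1/2}$, where $N=mn$. They compute the estimate by a generalized ADMM. The convergence factor in (G.3) of their supplement is informative only if every local sample covariance is nonsingular. In a simulation with $n<p$ they observe a gap to the pooled estimate and suggest that it is optimization error (their Section A.3). They also discuss tuning the Lagrangian parameter $\tau$ (their Section C.4). We ask how much can be gained by tuning $\tau$, or by spending more local computation.

Explicit linear rates for decentralized ADMM typically assume smooth, strongly convex local losses (Shi et al., 2014; Chang et al., 2015). Alghunaim et al. (2019) allow a nonsmooth penalty in a different algorithm, but need a strongly convex pooled loss, which fails if $N<p$. The result of Latafat et al. (2019) for piecewise linear-quadratic problems gives no explicit dependence on $p$.

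The closest lower bounds concern specially constructed objectives. Examples are the square-root dependence of ADMM on the condition number (Nishihara et al., 2015; Giselsson and Boyd, 2017) and the bound for node-specific penalties of Alghunaim et al. (2021). These do not settle the question for sparse regression on random data, where ambient conditioning is often irrelevant. Projected gradient descent reaches statistical precision in logarithmically many steps (Agarwal et al., 2012). So do several distributed methods, under their own conditions (Wang et al., 2017; Sun et al., 2022).

We show that fixed-penalty ADMM lacks this property, even on the complete graph with exact local solves. A small $\tau$ overfits, a large $\tau$ moves too slowly, and every intermediate $\tau$ misses faint coordinates that the pooled sample can detect. We also prove upper bounds that match up to logarithms and allow $N\ll p$.

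## B. The Model and the ADMM Updates

Node $j$ observes
$$Y_{i,j}=\xi_{i,j}\,\mathrm{sign}(x_{i,j}^{\rm T}\beta^\dagger+\varepsilon_{i,j}),\qquad i=1,\dots,n,$$
where $\xi_{i,j}\in\{\pm1\}$. Its data are $(X_j,y_j)$, and the pooled data are $(X,y)$. Put $\widehat\Sigma_j=X_j^{\rm T}X_j/n$ and $\widehat\Sigma=X^{\rm T}X/N$. The least squares target is $\beta^*=\bar c\,\beta^\dagger$, where $\bar c=m^{-1}\sum_jE(Y_{1,j}x_{1,j}^{\rm T}\beta^\dagger)$.

The network has adjacency matrix $W$, degrees $d_j$ and degree matrix $D$. With $\lambda$ the Lasso penalty, we write
$$L=\log p,\qquad \kappa=p/n,\qquad a=\tau d_{\max},\qquad \nu=\lambda n^{1/2}.$$

**Assumption 1.** All $x_{i,j},\varepsilon_{i,j},\xi_{i,j}$ are independent, and the laws of the last two depend only on $j$. We have $x_{i,j}\sim\mathcal N(0,\Sigma)$, with the eigenvalues of $\Sigma$ in $[c_0^{-1},c_0]$ for a constant $c_0\ge2$. The vector $\beta^\dagger$ is $s$-sparse and $\beta^{\dagger\rm T}\Sigma\beta^\dagger=1$.

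**Assumption 2.** The second smallest eigenvalue of $D-W$ is at least $d_{\max}/\chi$, for a constant $\chi\geq1$.

**Assumption 3.** As $p\to\infty$, we have $s\ge2$, $p\ge4nL^2$, $m\le p$, $m/L\to\infty$ and $sL/N\to0$. The penalty is $\lambda=C_0(L/N)^{1/2}$ for a sufficiently large constant $C_0$.

Assumption 2 covers complete graphs, regular expanders and, with high probability, Erdős–Rényi graphs with a fixed connection probability. It implies $d_{\min}\ge d_{\max}/(2\chi)$, by testing $D-W$ on a coordinate vector. Assumption 3 gives $\nu\to0$. Constants $c,C>0$ depend only on $(c_0,\chi,C_0)$, and "with high probability" means with probability tending to one.

We write $|\cdot|$ for the Euclidean norm, $|b|_{\widehat\Sigma}^2=b^{\rm T}\widehat\Sigma b$, and $\mathcal S_\lambda$ for soft-thresholding. For arrays $v=(v^{(1)},\dots,v^{(m)})$, define
$$\langle v,w\rangle=m^{-1}\sum_jv^{(j)\rm T}w^{(j)},\qquad \|v\|_Q^2=\langle v,Qv\rangle,\qquad \|v\|_1=m^{-1}\sum_j|v^{(j)}|_1,$$
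and $\|v\|=\|v\|_I$. Let $\bar v$ be the node average and $v^\perp=v-\mathbf 1\otimes\bar v$. Put $H=\mathrm{diag}(\widehat\Sigma_j)$ and $K=\tau(D-W)\otimes I_p$, with pseudoinverse $K^+$. Then
$$(a/\chi)\|v^\perp\|^2\le\|v\|_K^2\le2a\|v^\perp\|^2. \tag{B.1}$$

Let $B_t=(\beta_t^{(j)})_j$ be the iterates, and set
$$r_t^{(j)}=y_j-X_j\beta_t^{(j)},\qquad g_t^{(j)}=X_j^{\rm T}r_t^{(j)}/n,\qquad R_t=|r_t|/N^{1/2}.$$
We start from $B_0=q_0=0$, as Chen et al. recommend for heterogeneous systems. The optimality conditions of the ADMM updates are
$$P(B_t-B_{t-1})+q_t=g_t-z_t,\qquad q_t=q_{t-1}+KB_t, \tag{B.2}$$
where $z_t^{(j)}\in\lambda\partial|\beta_t^{(j)}|_1$. Our $q_t$ is their $\mathbf p_{t+1}$. There are two variants.

- The *exact ADMM* (Mateos et al., 2010; (E.7) of Chen et al.) has $P=\tau(D+W)\otimes I_p$. We set $M=a$.
- The *generalized ADMM* (their (E.8)) has $P=\{\tau(D+W)+\mathrm{diag}(\rho_j)\}\otimes I_p-H$. We take $1\le\rho_j/\lambda_{\max}(\widehat\Sigma_j)\le2$ and set $M=a+\kappa$.

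In both cases $P\succeq0$. With $B^*=\mathbf 1\otimes\beta^*$, we measure accuracy by
$$\mathrm{err}_t=\|B_t-B^*\|,\qquad \mathrm{dir}_t=\inf_{\eta>0}\|\eta^{-1}B_t-B^*\|.$$
The second loss allows the best common rescaling, since 1-bit decoding often seeks only a direction.

## C. Main Results and Their Implications

**Example.** Let $\Sigma$ be the identity except that $\Sigma_{12}=\Sigma_{21}=1/2$. Let $\varepsilon_{i,j}\sim\mathcal N(0,1)$ and $\mathbb P(\xi_{i,j}=1)=0.9$, so that $\bar c=0.8\pi^{-1/2}>0.45$. Put
$$s_0=\min(s-1,n),\qquad \theta=(8n^{1/2}L)^{-1}.$$
The signal $\beta^\dagger$ equals $(1-s_0\theta^2)^{1/2}$ in coordinate 1 and $\theta$ on the faint set $\mathcal F=\{3,\dots,s_0+2\}$. It vanishes in coordinate 2 and on $\mathcal O=\{s_0+3,\dots,p\}$.

### C.1 Effect of the local sample size

**Proposition 1.** Under Assumptions 2–3, run the generalized ADMM in the Example. With high probability, for all $\tau>0$ and all integers $2\le T\le c\kappa$,
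$$\min_{t\le T}\mathrm{err}_t\ge c,\qquad \max_{T/2\le t\le T}\mathrm{dir}_t\ge c\min(1,\kappa^{1/2}/T).$$

The cause is the step size restriction on $\rho_j$. Exact local solves remove that restriction, but our main theorem shows that a polynomial barrier remains.

### C.2 Effect of exact local updates

**Theorem 1.** Under Assumptions 2–3, run the exact ADMM in the Example with any deterministic sequence $\tau=\tau_p>0$. Put
$$T=\lfloor\kappa^{1/2}/L\rfloor,\qquad \epsilon_0=\min\{L^{-2},\,L^{-1}(s/n)^{1/2}\}.$$
With high probability,

(i) $\min_{t\le T}\mathrm{err}_t\ge c\,\epsilon_0$;

(ii) $\max_{T/2\le t\le T}\mathrm{dir}_t\ge c\,\epsilon_0$.

Part (i) also holds if $\lambda$ is replaced by any deterministic positive sequence that is $o(n^{-1/2})$.

The level $\epsilon_0$ does not involve $m$. Up to logarithms, it is the error rate of one node working alone.

### C.3 A matching upper bound

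**Theorem 2.** Let Assumptions 1–3 hold. Run the generalized ADMM with $a\ge1$, or the exact ADMM with $a\ge\kappa^{1/2}$. With high probability, for all $t\ge1$,
$$\mathrm{dir}_t\le\mathrm{err}_t\le C\{e^{-ct/M}+(sL/N)^{1/2}\}.$$

Suppose in addition that $m/L^3\to\infty$ and $sL^5/N\to0$, so that the pooled rate is $o(\epsilon_0)$. Consider the number of rounds after which $\mathrm{err}_t$ stays at the pooled rate, for the best $\tau$ and the worst model under Assumption 1. The three results give the following bounds.

| Variant | Necessary | Sufficient | Tuning that suffices |
|---|---|---|---|
| Generalized | $c\,p/n$ | $C(p/n)\log p$ | $1\le a\le p/n$ |
| Exact | $(p/n)^{1/2}/\log p$ | $C(p/n)^{1/2}\log p$ | $a=(p/n)^{1/2}$ |

The second row also holds for $\mathrm{dir}_t$. For the generalized ADMM, our bounds on $\mathrm{dir}_t$ need not match. The lower bounds do not cover nonzero starts or a $\tau$ that changes between rounds, and Theorem 1 does not cover a data-dependent $\tau$.

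## D. Some Useful Lemmas

The first lemma is the standard proximal point identity for ADMM (see He and Yuan, 2012). All lemmas are proved in Section H.

**Lemma D.1.** Suppose $P(e_t-e_{t-1})+u_t=f_t$, $u_t=u_{t-1}+Ke_t$ and $\bar u_0=0$. Then $E_t=\|e_t\|_P^2+\|u_t\|_{K^+}^2$ satisfies
$$E_t-E_{t-1}+\|e_t-e_{t-1}\|_P^2+\|e_t\|_K^2=2\langle f_t,e_t\rangle .$$

**Lemma D.2.** Under Assumptions 1 and 3, with high probability, for all $j$ and all $b\in\mathbb R^p$:

(a) $|X^{\rm T}(y-X\beta^*)/N|_\infty\le\lambda/2$;

(b) $|b|\le C(|b|_{\widehat\Sigma}+\lambda|b|_1)$ and $|b|_{\widehat\Sigma}\le C(|b|+\lambda|b|_1)$;

(c) $c\kappa\le\lambda_{\max}(\widehat\Sigma_j)\le C\kappa$ and $|X_jb|^2\le CL(n+|b|_0)|b|^2$.

Define $\psi(w)=\{E(|Z|-w)_+^2\}^{1/2}$ for $Z\sim\mathcal N(0,1)$, and $\lambda'=\lambda\{1-1/(8L)\}$.

**Lemma D.3.** In the Example, under Assumption 3, the following hold with high probability. For all $\eta\ge0$,
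$$m^{-1}\sum_j|y_j-\eta X_j\beta^*|/n^{1/2}\ge c(1+\eta). \tag{D.1}$$
For all $j$, all $\lambda>0$ and all nonzero $r\in\mathbb R^n$, with $\sigma=|r|/n$ and $g=X_{j,\mathcal O}^{\rm T}r/n$,
$$|g|\ge\sigma p^{1/2}/2, \tag{D.2}$$
$$p^{1/2}\sigma\,\psi(\lambda/\sigma-L^{-1/2})+|\mathcal S_{\lambda'}g|\le C\{|\mathcal S_\lambda g|+\sigma(nL)^{1/2}\}. \tag{D.3}$$

In the Example, $\gamma=E(x_2Y)=\beta_1^*/2>0.22$. By the law of large numbers we may also assume that the columns $X_{\cdot1}$, $X_{\cdot2}$ and the vector $X\beta^*$ have norm at most $2N^{1/2}$, and that $X_{\cdot2}^{\rm T}y/N\ge0.2$.

## E. Proof of Proposition 1

Lemma D.1 and $\langle z_i,B_i\rangle\ge0$ give $\|B_t\|_P^2\le2\sum_{i=1}^t\langle g_i,B_i\rangle$. Since $|y|^2=N$,
$$\langle g_i,B_i\rangle\le\|B_i\|_H-\|B_i\|_H^2,\qquad \langle g_i,B_i\rangle\le R_i-R_i^2 .$$
The first bound yields $c\kappa\|B_t\|^2\le\|B_t\|_{P+H}^2\le t$, which proves the claim on $\mathrm{err}_t$. The second, with Cauchy–Schwarz, yields $\sum_{i=1}^tR_i\le t$.

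Let $b_t=m^{-1}\sum_j(\rho_j+2\tau d_j)\beta_t^{(j)}$. The weights $\rho_j+2\tau d_j$ lie in $[cM,CM]$. Averaging (B.2) over nodes gives
$$b_t-b_{t-1}=X^{\rm T}r_{t-1}/N-\bar z_t, \tag{E.1}$$
so $|b_{t,1}|\le Ct$.

Suppose that $\|B_t-\eta_tB^*\|\le\epsilon\eta_t$ with $\eta_t>0$ for all $T/2\le t\le T$, where $\epsilon=c'\min(1,\kappa^{1/2}/T)$ and $c'$ is small. Coordinate 1 gives $\eta_t\le CT/M$. Coordinate 2 then gives $|b_{t,2}|\le C\epsilon T$. Moreover,
$$|r_t-y|/N^{1/2}\le C\eta_t(1+\kappa^{1/2}\epsilon)\le C(T/\kappa+c').$$
If $T/\kappa$ and $c'$ are small, (E.1) shows that $b_{t,2}$ grows by at least $0.1$ in each of the last $\lfloor T/2\rfloor$ rounds. This contradicts $|b_{t,2}|\le C\epsilon T$. □

## F. Proof of Theorem 1

In this section $P=\tau(D+W)\otimes I$, which acts on each coordinate separately. Put $\varrho=\min(1,aT/\kappa)$. The first lemma bounds how fast the multipliers can build up a residual.

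**Lemma F.4.** Let $Z_j$ be the submatrix of $X_j$ on a fixed column set containing $\mathcal O$. Suppose $(B_t,q_t)$ starts at zero and satisfies the two equations in (B.2) with
$$g_t^{(j)}=Z_j^{\rm T}r_t^{(j)}/n,\qquad r_t^{(j)}=h_t^{(j)}-Z_j\beta_t^{(j)}.$$
Assume $|h_t|\le\delta N^{1/2}$, $|z_t|_\infty\le2\lambda$ and $\langle z_t,B_t\rangle\ge0$ for $1\le t\le T$. Put $R=\max_{1\le t\le T}R_t$. If (D.2) holds, then for $1\le t\le T$,
$$R\le C(\nu+\delta aT/\kappa),\qquad \sum_{i=1}^TR_i\le CT(\nu+\delta\varrho),$$
$$\|g_t-z_t\|^2+a^2\|B_t\|^2\le Ca\delta TR .$$

**Lemma F.5.** For arrays $g,v$ with blocks in $\mathbb R^{s_0}$ and $|\bar g|_\infty\le\lambda/2$,
$$\tfrac12\|v\|_K^2+\lambda\|v\|_1-\langle g,v\rangle\ge\lambda\big(\tfrac12|\bar v|_1-s_0^{1/2}\|v^\perp\|\big)_+-5\chi a^{-1}\|\mathcal S_\lambda g\|^2 .$$

*Proof of Theorem 1.* Let $A\ge1$ be a constant, to be fixed in Case 3. If $a\le A\nu\kappa/T$, Lemma F.4 with $h_t=y$ gives
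$$R_t\le C\nu,\qquad\|g_t-z_t\|^2\le Ca\nu T\qquad(1\le t\le T). \tag{F.1}$$
Thus in Cases 1 and 2 the nodes nearly interpolate their data.

**Case 1: $a\le\nu L/T$.** We use the principle that sparse interpolators have large error (Muthukumar et al., 2020).

Fix $1\le t\le T$, and let $k_j$ count the nonzero entries of $\beta_t^{(j)}$ in $\mathcal O$. At each of them, $z_t^{(j)}$ has modulus $\lambda$. Soft-thresholding is 1-Lipschitz and $\mathcal S_\lambda z_t=0$, so (D.3) gives
$$\frac{\lambda k_j^{1/2}}{8L}\le|\mathcal S_{\lambda'}z_{t,\mathcal O}^{(j)}|\le C\big\{|g_t^{(j)}-z_t^{(j)}|+(L/n)^{1/2}|r_t^{(j)}|\big\}.$$
By (F.1), $m^{-1}\sum_jk_j\le CnL^3$.

For any $\eta>0$, the vector $\beta_t^{(j)}-\eta\beta^*$ has at most $k_j+3n$ nonzero entries. Hence (D.1), Lemma D.2(c) and Cauchy–Schwarz yield
$$c(1+\eta)-R_t\le m^{-1}\sum_j|X_j(\beta_t^{(j)}-\eta\beta^*)|/n^{1/2}\le CL^2\|B_t-\eta B^*\|. \tag{F.2}$$
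Since $R_t\le C\nu\to0$, both parts follow.

**Case 2: $\nu L/T<a\le A\nu\kappa/T$.** We compare with a run that never sees the faint columns. This combines the leave-out method (El Karoui et al., 2013) with an averaging over coordinates that resembles the hybrid argument of Bennett et al. (1997).

Let primes denote the exact ADMM with the columns in $\mathcal F$ deleted. It also satisfies (F.1). Extend it to $\mathcal F$ by setting $B'_{t,\mathcal F}=q'_{t,\mathcal F}=0$ and
$$z'^{(j)}_{t,\mathcal F}=g'^{(j)}_{t,\mathcal F}=X_{j,\mathcal F}^{\rm T}r'^{(j)}_t/n .$$
The equations in (B.2) then hold in all coordinates.

Apply Lemma D.1 to the difference of the two runs, with $f_t=-H(B_t-B_t')-(z_t-z_t')$. Monotonicity of the subdifferential outside $\mathcal F$ gives
$$\sum_{t=1}^T\Big\{\tfrac12\|B_{t,\mathcal F}\|_K^2+\lambda\|B_{t,\mathcal F}\|_1-\langle g'_{t,\mathcal F},B_{t,\mathcal F}\rangle\Big\}\le0. \tag{F.3}$$

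Next we bound $g'_{t,\mathcal F}$. Put $\zeta_{i,j}=\varepsilon_{i,j}+\theta\sum_{k\in\mathcal F}x_{i,j,k}$. Let $\mathcal H$ be generated by $\zeta$, $\xi$ and the columns outside $\mathcal F$. The responses, the primed run and the events (D.2)–(D.3) are $\mathcal H$-measurable. So is the event $\max_j\theta|\zeta_{\cdot,j}|\le L^{-1/2}$, which has high probability by Gaussian concentration. We condition on $\mathcal H$ and work on these events.

For fixed $k\in\mathcal F$, the $x_{i,j,k}$ are conditionally independent Gaussians with means $\theta\zeta_{i,j}/(1+s_0\theta^2)$ and variances at most one. Put $\sigma_{t,j}=|r'^{(j)}_t|/n$. Then $g'^{(j)}_{t,k}$ is Gaussian, with mean at most $\sigma_{t,j}L^{-1/2}$ in modulus and variance at most $\sigma_{t,j}^2$.

By (F.1), $m^{-1}\sum_j\sigma_{t,j}^2\le C\lambda^2$. So $\bar g'_{t,k}$ has mean $o(\lambda)$ and variance at most $C\lambda^2/m$. Since $m/L\to\infty$, a union bound gives $\max_{1\le t\le T}|\bar g'_{t,\mathcal F}|_\infty\le\lambda/2$ with high probability.

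By (D.3), a faint column exceeds the threshold little more than an average column of $\mathcal O$ does:
$$E\{(\mathcal S_\lambda g'^{(j)}_{t,k})^2\mid\mathcal H\}\le\sigma_{t,j}^2\,\psi(\lambda/\sigma_{t,j}-L^{-1/2})^2\le\frac Cp\big(|g'^{(j)}_t-z'^{(j)}_t|^2+\sigma_{t,j}^2nL\big).$$
Using (F.1) and $a>\nu L/T$, we obtain
$$a^{-1}\sum_{t=1}^TE\{\|\mathcal S_\lambda g'_{t,\mathcal F}\|^2\mid\mathcal H\}\le\frac{Cs_0T}{ap}(a\nu T+\nu^2L)\le\frac{Cs_0\nu T^2}{p}.$$
Now (F.3), Lemma F.5 and Markov's inequality give
$$\sum_{t=1}^T\big(\tfrac12|\bar B_{t,\mathcal F}|_1-s_0^{1/2}\|B_{t,\mathcal F}^\perp\|\big)_+=O_p(s_0\theta LT^2/\kappa). \tag{F.4}$$

Put $\epsilon=s_0^{1/2}\theta/12$, so that $c\epsilon_0\le\epsilon\le1/L$. If $\|B_t-\eta_tB^*\|\le\epsilon\eta_t$, then term $t$ of (F.4) is at least
$$\eta_t(\bar cs_0\theta/2-3s_0^{1/2}\epsilon/2)\ge\eta_ts_0\theta/10 .$$
Since $LT^2/\kappa\le1/L$, with high probability this cannot occur with $\eta_t=1$ for any $t\le T$. This proves (i).

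If it occurs for all $T/2\le t\le T$, then (F.4) shows that the smallest of these $\eta_t$ is $O_p(LT/\kappa)=O_p(\kappa^{-1/2})$. But the first inequality in (F.2) and $H\preceq C\kappa I$ force $\epsilon\eta_t\ge c\kappa^{-1/2}$. As $\epsilon\to0$, this proves (ii).

**Case 3: $a>A\nu\kappa/T$.** Here $\lambda\le\nu\le\varrho/A$ for large $p$. The constants below do not depend on $A$. Lemma F.4 gives $\|B_t\|\le CT/\kappa^{1/2}\le C/L$, which proves (i). No step so far has used a lower bound on $\lambda$, so the last sentence of the theorem also follows.

For (ii), we show that the spurious coordinate 2 is comparable to coordinate 1. Let primes now denote the run that uses only the columns in $\mathcal O$. Put
$$\Gamma=\sum_{t=1}^Ty^{\rm T}r_t'/N,\qquad G=\sum_{t=1}^TB_t'.$$
Since $q_T'=KG$, Lemma D.1 gives $\|G\|_K^2/2+\lambda|\bar G|_1\le\Gamma$. The entries of $\bar g_0'=X_{\mathcal O}^{\rm T}y/N$ are $\mathcal N(0,1/N)$, so $|\bar g'_0|_\infty\le\lambda$ with high probability. Also $\|g_0'\|\le C\kappa^{1/2}$. Therefore
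$$T-\Gamma=\langle g_0',G\rangle\le\lambda|\bar G|_1+C\kappa^{1/2}\|G^\perp\|\le\Gamma+C(\kappa\Gamma/a)^{1/2},$$
and hence $\Gamma\ge cT\varrho$.

By Lemma F.4, both runs have $\sum_{t=1}^TR_t\le CT\varrho$. Given $(y,X_{\mathcal O})$, the entries of $X_{\cdot2}$ are independent. By sign symmetry they have means $\gamma Y_{i,j}$ and variances at most one. Thus
$$X_{\cdot2}^{\rm T}\sum_{t=1}^Tr_t'/N=\gamma\Gamma+O_p(T\varrho/N^{1/2}).$$

The difference $B_{t,\mathcal O}-B_t'$ satisfies Lemma F.4 with residual $r_t-r_t'$ and $h_t^{(j)}=-X_{j,\mathcal O^c}\beta^{(j)}_{t,\mathcal O^c}$. By Lemma D.2(c) and $\|B_t\|\le C/L$, we may take $\delta=CL^{-1/2}$. This gives
$$\sum_{t=1}^T|r_t-r_t'|/N^{1/2}\le CT\varrho\,(A^{-1}+L^{-1/2}).$$

Summing (B.2) over $t$ and averaging over nodes,
$$b\overset{\rm def}=m^{-1}\sum_j2\tau d_j\beta_T^{(j)}=\sum_{t=1}^T(X^{\rm T}r_t/N-\bar z_t).$$
For $A$ large, the last three displays give $b_2\ge cT\varrho$ and $|b_1|\le CT\varrho$ with high probability. The degrees are comparable and $\beta_2^*=0$, so a small $\mathrm{dir}_T$ would force $|b_2|\le C\,\mathrm{dir}_T\,|b_1|$. Hence $\mathrm{dir}_T\ge c$. □

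## G. Proof of Theorem 2

We work on the event of Lemma D.2. For both variants,
$$P\preceq CMI,\qquad P+K+H\succeq cMI,\qquad M\ge a\ge1,\qquad \kappa\le aM. \tag{G.1}$$
Let $\widehat\beta$ minimize $|y-X\beta|^2/(2N)+\lambda|\beta|_1$, and put $\widehat B=\mathbf 1\otimes\widehat\beta$. Let $\widehat g^{(j)}=X_j^{\rm T}(y_j-X_j\widehat\beta)/n$, with node average $\widehat z$. The set $J=\{k:|\widehat z_k|>3\lambda/4\}$ contains the support of $\widehat\beta$.

**Lemma G.6.** We have $|\widehat\beta-\beta^*|\le C\lambda s^{1/2}$ and $|J|\le Cs$. Lemma D.2(b) holds with $|b_{J^c}|_1$ in place of $|b|_1$.

**Lemma G.7.** Let $|z^*|_\infty\le\lambda$ and $\bar z^*=\widehat z$. Put $\phi(v)=\lambda\|v_{J^c}\|_1-\langle z^*_{J^c},v_{J^c}\rangle$. For every array $v$ there is $b\in\mathbb R^p$ with $b_J=\bar v_J$ and
$$|b|\le\|v\|,\qquad\lambda|b_{J^c}|_1\le4\phi(v),\qquad\|v-\mathbf 1\otimes b\|\le5\|v^\perp\| .$$

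*Proof of Theorem 2.* Let $\mathcal Q=\{\widehat g-z:|z|_\infty\le\lambda,\ \bar z=\widehat z\}$. Take $q^*=\widehat g-z^*\in\mathcal Q$. Every block of $z^*$ lies in $\lambda\partial|\widehat\beta|_1$. The differences $e_t=B_t-\widehat B$, $u_t=q_t-q^*$ and $w_t=z_t-z^*$ satisfy
$$P(e_t-e_{t-1})+He_t+w_t+u_t=0 . \tag{G.2}$$
By Lemma D.1,
$$E_{t-1}-E_t\ge\|e_t\|_K^2+2\|e_t\|_H^2+2\langle e_t,w_t\rangle,\qquad\langle e_t,w_t\rangle\ge\phi(e_t)\ge0. \tag{G.3}$$

Let $V_t$ be the minimum of $E_t$ over $q^*\in\mathcal Q$. It is nonincreasing, and (G.1) gives $M\|e_t\|^2\le CV_{t-1}$. Since $|y-X\widehat\beta|\le|y|$, we have $\|\widehat g\|^2\le C\kappa$. The choice $q^*=\widehat g^\perp$ then shows that $V_0\le C(M+\kappa/a)\le CM$.

Fix a large constant $A$, and in this section put $T=\lceil AM\rceil$ and $\delta=A^{-4}$. It suffices to prove, for every $t$,
$$V_{t+T}\le\max\{(1-\delta^2/16)V_t,\ M\lambda^2s/\delta\}. \tag{G.4}$$

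Relabel the window as $0,\dots,T$. Let $q^*$ and $q^\circ$ be the $K^+$-projections of $q_T$ and $q_0$ on $\mathcal Q$. By (G.3) applied with $q^\circ$, and the projection inequality, $V_0\ge V_T+\|q^*-q^\circ\|_{K^+}^2$.

From now on we use $q^*$, and write $E=E_0$ and $\Delta=E-E_T$. Then
$$E_T=V_T,\qquad E^{1/2}\le V_0^{1/2}+(V_0-V_T)^{1/2}.$$
Suppose (G.4) fails. Then $E\le(1+\delta/4)^2V_0$, and it follows that
$$\Delta\le\delta E,\qquad M\lambda^2s\le\delta E. \tag{G.5}$$
We will deduce $E_T\le CE/A^{1/2}$, which contradicts $\Delta\le\delta E$ for large $A$. Put $\mu=(E/M)^{1/2}\le C$, so that $\|e_t\|\le C\mu$ for $1\le t\le T$. Write $\mathrm{av}$ for the average over these $t$.

**Step 1: the time average.** Let $\widetilde e=\mathrm{av}\,e_t$. Since $K\widetilde e=(u_T-u_0)/T$, (B.1) and (G.1) give $\kappa^{1/2}\|\widetilde e^\perp\|\le C\mu/A$. By convexity and (G.3),
$$\|\widetilde e\|_H\le\mu/A^{1/2},\qquad\phi(\widetilde e)\le\mu^2/A .$$
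Take $b$ from Lemma G.7 for $\widetilde e$. Then $|b|_{\widehat\Sigma}\le\|\widetilde e\|_H+C\kappa^{1/2}\|\widetilde e^\perp\|$. Lemma G.6 now gives $\|\widetilde e\|\le C\mu/A^{1/2}$, so $\|\widetilde e\|_P^2\le CE/A$.

**Step 2: the primal energy.** We have
$$\mathrm{av}\|e_t\|_P^2=\|\widetilde e\|_P^2+\mathrm{av}\langle e_t,P(e_t-\widetilde e)\rangle.$$
Take $b_t$ from Lemma G.7 for $e_t$, and split the first factor as $\mathbf 1\otimes b_t+(e_t-\mathbf 1\otimes b_t)$. The second piece contributes at most
$$C(ME)^{1/2}\,\mathrm{av}\|e_t^\perp\|\le C(E\Delta)^{1/2}.$$
For the first piece, sum (G.2) between two times and use $\bar u_i=0$. This gives
$$\langle\mathbf 1\otimes b_t,P(e_t-\widetilde e)\rangle\le|b_t|_{\widehat\Sigma}(T\Delta)^{1/2}+2T\lambda|b_t|_1 .$$
By (G.5),
$$\mathrm{av}\,\lambda|b_t|_1\le4\Delta/T+C\lambda s^{1/2}\mu\le C\delta^{1/2}\mu^2,$$
and so $\mathrm{av}|b_t|_{\widehat\Sigma}\le C\mu$ by Lemma D.2(b). Altogether,
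$$\mathrm{av}\|e_t\|_P^2\le CE(A^{-1}+A\delta^{1/2})\le CE/A.$$

**Step 3: the dual energy.** We use a discrete form of the multiplier method for damped waves (Komornik, 1994).

Let $v$ equal $-K^+u_T$ plus a vector common to all nodes, chosen as follows. On $J$ the added vector is zero. On $J^c$, the optimality conditions for the projection $q^*$ let us choose it so that $v_{J^c}$ lies in the normal cone of $\{|z|_\infty\le\lambda\}$ at $z^*_{J^c}$. Then $\phi(v)=0$, and Lemma G.7 gives $\|v\|\le5\|v^\perp\|$. Hence
$$\|v\|\le C(E/a)^{1/2},\qquad\langle v,w_t\rangle\le2\lambda|J|^{1/2}\|v\| .$$

The array $v_t=v+\sum_{i=t+1}^Te_i$ satisfies $Kv_t=-u_t$. By (G.2),
$$\|u_t\|_{K^+}^2=\langle v_t,\,P(e_t-e_{t-1})+He_t+w_t\rangle .$$
After averaging over $t$, the term $v$ contributes at most
$$C\|v\|\{(ME)^{1/2}/T+\kappa^{1/2}\|\widetilde e\|_H+\lambda s^{1/2}\}\le CE/A^{1/2}.$$
The remaining terms that involve $P$ equal $\mathrm{av}_i\langle e_i,P(e_{i-1}-e_0)\rangle$. By Step 2 this is at most $CE/A^{1/2}$.

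For the other terms, note that $\langle B_i,w_t\rangle\le\langle B_i,w_i\rangle\le\langle e_i,w_i\rangle$ and $-\langle\widehat B,w_t\rangle\le\langle e_t,w_t\rangle$. Therefore
$$\langle e_i,He_t+w_t\rangle\le\langle e_i,He_i+w_i\rangle+\langle e_t,He_t+w_t\rangle .$$
Summing over $t<i$ and dividing by $T$ gives at most $\Delta$, by (G.3).

Thus $E_T\le\mathrm{av}\,E_t\le CE/A^{1/2}$, the required contradiction. Iterating (G.4) and applying Lemma G.6 completes the proof. □

## H. Proof of Technical Lemmas

*Proof of Lemma D.1.* Take the inner product of the first equation with $2e_t$. Use $\langle u_t,e_t\rangle=\langle u_t,K^+(u_t-u_{t-1})\rangle$ and expand the squares. □

*Proof of Lemma D.2.* The vector in (a) has mean zero and is an average of independent sub-exponential terms. Bernstein's inequality and a union bound give (a).

For (b), we use the matrix deviation inequality (Liaw et al., 2017). For a standard Gaussian $N\times p$ matrix $Z$ and a symmetric set $\mathcal K$ with Gaussian width $w(\mathcal K)$, it states that
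$$\sup_{v\in\mathcal K}\big||Zv|-N^{1/2}|v|\big|\le C\{w(\mathcal K)+u\sup_{v\in\mathcal K}|v|\}$$
with probability at least $1-2e^{-u^2}$. Take $u=L^{1/2}$ and $\mathcal K=\{\Sigma^{1/2}b:|b|+\lambda|b|_1\le1\}$, whose width is at most $2(c_0N)^{1/2}/C_0$. For large $C_0$,
$$\big||b|_{\widehat\Sigma}-|\Sigma^{1/2}b|\big|\le(|b|+\lambda|b|_1)/(2c_0^{1/2}),$$
which implies (b).

A standard Gaussian $n\times k$ matrix has norm at most $n^{1/2}+k^{1/2}+u$ with probability at least $1-e^{-u^2/2}$. A union bound over nodes and supports gives the upper bounds in (c). The lower bound follows from $n\lambda_{\max}(\widehat\Sigma_j)\ge|x_{1,j}|^2$. □

*Proof of Lemma D.3.* The left side of (D.1) is at least $N^{-1}\sum_{i,j}\big|1-\eta|x_{i,j}^{\rm T}\beta^*|\big|$. With high probability, a constant fraction of the $|x_{i,j}^{\rm T}\beta^*|$ are below $1/4$ and a constant fraction exceed $1$. Use the first group when $\eta\le2$ and the second otherwise.

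For a fixed unit vector $u$ and $w\ge0$, the quantity $|\mathcal S_w(X_{j,\mathcal O}^{\rm T}u)|$ is a 1-Lipschitz function of a standard Gaussian vector. Its variance is at most one, so its mean is within one of $|\mathcal O|^{1/2}\psi(w)$. Apply Gaussian concentration and a union b\ound over $j$, a $1/p$-net of the sphere, and $w\in p^{-1}\mathbb Z\cap[0,p]$. On the event $\max_j\|X_{j,\mathcal O}\|_{\rm op}\le3p^{1/2}$, the bound extends to all $u$ and $w\geq0$:
$$\big||\mathcal S_w(X_{j,\mathcal O}^{\rm T}u)|-|\mathcal O|^{1/2}\psi(w)\big|\le C(nL)^{1/2}. \tag{H.1}$$
Since $|\mathcal O|\ge p/2$ and $p\ge4nL^2$, the case $w=0$ gives (D.2).

We have $\psi(w)^2\asymp(1+w)^{-3}e^{-w^2/2}$ for $w\ge0$, and $\psi\le2$ on $[-1,0]$. Let $w'$ be either $w-L^{-1/2}$ or $w\{1-1/(8L)\}$. If $w\le8L^{1/2}$, then $w-w'\le L^{-1/2}$ and $\psi(w')\le C\psi(w)$. Otherwise $w'\ge4L^{1/2}$ and $\psi(w')\le1/p$. Combining this with (H.1) at $w=\lambda/\sigma$ and $w=\lambda'/\sigma$ gives (D.3). □

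*Proof of Lemma F.4.* By Lemma D.1,
$$U_t\overset{\rm def}=\|B_t\|_P^2+\|q_t\|_{K^+}^2+\|B_t-B_{t-1}\|_P^2+\|B_t\|_K^2\le2\sum_{i=1}^t(\delta R_i-R_i^2).$$
This gives $U_t\le2\delta TR$. Since $U_T\ge0$, Cauchy–Schwarz also gives $\sum_{i=1}^TR_i\le\delta T$.

We have $P\preceq2aI$, $K\preceq2aI$ and $P+K\succeq(a/\chi)I$. Hence $\|g_t-z_t\|^2\le4aU_t$ and $a\|B_t\|^2\le\chi U_t$, which is the third claim. By (D.2),
$$\kappa^{1/2}R_t/2\le\|g_t\|\le2\lambda p^{1/2}+\|g_t-z_t\|.$$
Therefore $R\le4\nu+C(a\delta TR/\kappa)^{1/2}$, which gives the first claim. The second follows from the first and $\sum_iR_i\le\delta T$. □

*Proof of Lemma F.5.* Put $\Phi(v)=\lambda\|v\|_1-\langle g,v\rangle$. Jensen's inequality gives
$$\Phi(v)\ge\tfrac12\lambda|\bar v|_1-(\lambda s_0^{1/2}+\|\mathcal S_\lambda g\|)\|v^\perp\| .$$

For a second bound, let $v^\circ$ minimize $\Phi$ among the shifts $v+\mathbf 1\otimes b$. Comparing with $v^\perp$ in each coordinate $k$ gives $\lambda|\bar v_k^\circ|/2\le\lambda\|v_k^\perp\|$. So $\|v^\circ\|\le3\|v^\perp\|$, and
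$$\Phi(v)\ge\Phi(v^\circ)\ge-\langle\mathcal S_\lambda g,v^\circ\rangle\ge-3\|\mathcal S_\lambda g\|\,\|v^\perp\| .$$
Add $\|v\|_K^2/2\ge a\|v^\perp\|^2/(2\chi)$ to each bound and complete the square. □

*Proof of Lemma G.6.* We follow Bickel et al. (2009). Put $b=\widehat\beta-\beta^*$. Optimality and Lemma D.2(a) give
$$|b|_{\widehat\Sigma}^2+\lambda|b|_1\le4\lambda s^{1/2}|b|.$$
Since $\lambda s^{1/2}\to0$, Lemma D.2(b) yields $|b|+|b|_{\widehat\Sigma}\le C\lambda s^{1/2}$.

The entries of $\widehat\Sigma b$ on $J$ exceed $\lambda/4$ in modulus. Pairing them with their signs gives
$$\lambda|J|/4\le C(|J|^{1/2}+\lambda|J|)\lambda s^{1/2},$$
so $|J|\le Cs$. The last claim holds because $\lambda|J|^{1/2}\to0$. □

*Proof of Lemma G.7.* For $k\notin J$, term $k$ of $\phi(v)$ is nonnegative and is at least $\lambda|\bar v_k|/4-\lambda\|v_k^\perp\|$. Let $b_k$ be $\bar v_k$ soft-thresholded at $4\|v_k^\perp\|$, and let $b_J=\bar v_J$. The three bounds follow. □

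## References

Agarwal, A., S. Negahban, and M. J. Wainwright (2012). Fast global convergence of gradient methods for high-dimensional statistical recovery. *Annals of Statistics 40*, 2452–2482.

Alghunaim, S. A., E. K. Ryu, K. Yuan, and A. H. Sayed (2021). Decentralized proximal gradient algorithms with linear convergence rates. *IEEE Transactions on Automatic Control 66*. arXiv:1909.06479.

Alghunaim, S. A., K. Yuan, and A. H. Sayed (2019). A linearly convergent proximal gradient algorithm for decentralized optimization. *NeurIPS*. arXiv:1905.07996.

Bennett, C. H., E. Bernstein, G. Brassard, and U. Vazirani (1997). Strengths and weaknesses of quantum computing. *SIAM Journal on Computing 26*, 1510–1523.

Bickel, P. J., Y. Ritov, and A. B. Tsybakov (2009). Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics 37*, 1705–1732.

Chang, T.-H., M. Hong, and X. Wang (2015). Multi-agent distributed optimization via inexact consensus ADMM. *IEEE Transactions on Signal Processing 63*, 482–497.

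Chen, C., L. Zhu, and Z. Zhu (in press). Efficient decoding from heterogeneous 1-bit compressive measurements over networks, with supplementary material. *Statistica Sinica*. doi:10.5705/ss.202024.0329.

El Karoui, N., D. Bean, P. J. Bickel, C. Lim, and B. Yu (2013). On robust regression with high-dimensional predictors. *PNAS 110*, 14557–14562.

Giselsson, P. and S. Boyd (2017). Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. *IEEE Transactions on Automatic Control 62*, 532–544.

He, B. and X. Yuan (2012). On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method. *SIAM Journal on Numerical Analysis 50*, 700–709.

Komornik, V. (1994). *Exact Controllability and Stabilization: The Multiplier Method*. Masson and Wiley.

Latafat, P., N. M. Freris, and P. Patrinos (2019). A new randomized block-coordinate primal-dual proximal algorithm for distributed optimization. *IEEE Transactions on Automatic Control 64*, 4050–4065.

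Liaw, C., A. Mehrabian, Y. Plan, and R. Vershynin (2017). A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*. Springer.

Mateos, G., J. Bazerque, and G. Giannakis (2010). Distributed sparse linear regression. *IEEE Transactions on Signal Processing 58*, 5262–5276.

Muthukumar, V., K. Vodrahalli, V. Subramanian, and A. Sahai (2020). Harmless interpolation of noisy data in regression. *IEEE Journal on Selected Areas in Information Theory 1*, 67–83.

Nishihara, R., L. Lessard, B. Recht, A. Packard, and M. I. Jordan (2015). A general analysis of the convergence of ADMM. *ICML*.

Shi, W., Q. Ling, K. Yuan, G. Wu, and W. Yin (2014). On the linear convergence of the ADMM in decentralized consensus optimization. *IEEE Transactions on Signal Processing 62*, 1750–1761.

Sun, Y., M. Maros, G. Scutari, and G. Cheng (2022). High-dimensional inference over networks: Linear convergence and statistical guarantees. arXiv:2201.08507.

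Wang, J., M. Kolar, N. Srebro, and T. Zhang (2017). Efficient distributed learning with sparsity. *ICML*.
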